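# Tilted Convex Vector Optimization Problems on Compact Sets: Almost Sure Well-posedness for Six Criteria but not for Seven

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far strict convexity can be removed from Rocca's theorem on Hausdorff well-posedness when the objective $f:K\to\mathbb R^l$ is tilted, that is, replaced by $f+\langle p,\cdot\rangle c$ with $c$ interior to the ordering cone. If $K\subseteq\mathbb R^n$ is compact and convex, $f$ is continuous and cone-convex, and $l\le6$, then almost every tilt is well-posed. The bound is sharp: for the Pareto cone and each $l\ge7$ we construct such a problem all of whose small tilts are ill-posed. For the Pareto cone and $l\ge9$ we construct a convex $C^2$ objective for which both the optimization problem and the vector variational inequality are ill-posed on a set of tilts of positive measure. For differentiable objectives the cases $l=7,8$ remain open.

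**Keywords:** vector optimization, vector variational inequality, well-posedness, tilt, Sard's theorem, Nikodym set.

**Mathematics Subject Classification (2020):** 90C29, 90C31, 49K40

## 1 Introduction

A continuous convex function on a compact convex subset of $\mathbb R^n$ always gives a well-posed problem, in the sense that minimizing sequences approach the solution set (see e.g. [5]). Rocca [13] extended this notion to vector problems by requiring approximately efficient points to approach the efficient set. His Theorem 3 gives well-posedness for strictly cone-convex objectives with compact efficient set. His Example 2 shows that cone-convexity is not enough.

It is natural to ask whether this failure can survive perturbation. The perturbations implicit in [13] are the tilts $f+\langle p,\cdot\rangle c$, with $c$ interior to the ordering cone: the approximate solutions of the variational inequality studied there are exactly the solutions of its small tilts (Remark 2 below). For the Pareto cone and $c=(1,\dots,1)$, a tilt adds the same linear function to all the criteria.

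Earlier work addresses different questions. Well-posedness with respect to the larger set of weakly efficient points is studied in [3, 4]. In [14], well-posedness at some efficient point is shown to be generic, in the sense of Baire, in a space of cone-convex maps. Generic linear perturbations of smooth strongly convex problems are treated in [7]. The geometric results closest to ours concern the directions of segments and balls on a convex surface [6, 12]. In particular, Pavlica and Zajíček [12] relate these directions to differences of convex functions, and our Lemma 2 uses a similar reduction. To our knowledge, well-posedness in the sense of [13] under almost every tilt has not been studied.

We show that the answer depends on the number $l$ of criteria. For continuous cone-convex objectives on compact convex sets, almost every tilt is well-posed when $l\le6$, whatever the cone and the number of variables. With seven criteria and the Pareto cone, every small tilt can be ill-posed. With nine, a set of tilts of positive measure can be ill-posed even for a $C^2$ objective.

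Both examples use nested balls, as in the counterexamples to Sard's theorem of Whitney [17] and Kaufman [8]. There is a further difficulty here. A point that is optimal for weights with a zero entry must stay away from every point that is optimal for positive weights. In the first example we achieve this with a one-sided version of Kaufman's map. In the second we use a set of the type discovered by Nikodym [11].

Section 2 recalls the definitions and reduces well-posedness to a density property. Section 3 proves the positive result, and Section 4 shows that the bound six is optimal. Section 5 deals with differentiable objectives and vector variational inequalities.

## 2 Well-posedness of convex vector optimization problems

Throughout, $K\subseteq\mathbb R^n$ is nonempty, closed and convex. The cone $C\subseteq\mathbb R^l$ is closed, convex and pointed, and $c\in\operatorname{int}C$ is fixed. Norms are Euclidean, and "null" and "almost every" refer to Lebesgue measure.

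We write $VP(f,K)$ for the problem of minimizing $f:K\to\mathbb R^l$ with respect to $C$. The sets $\operatorname{Eff}(f,K)$, $\operatorname{WEff}(f,K)$ and $\operatorname{Eff}_{\varepsilon c^0}(f,K)$ consist of the points $x\in K$ for which $f(K)-f(x)$ misses, respectively,
$$-C\setminus\{0\},\qquad -\operatorname{int}C,\qquad -\varepsilon c^0-(C\setminus\{0\}).$$
We put $e(E,F)=\sup_{x\in E}d(x,F)$.

**Definition 1** ([13]). *Let $\operatorname{Eff}(f,K)\ne\emptyset$. We call $VP(f,K)$* Hausdorff well-posed *if, for each $c^0\in\operatorname{int}C$,*
$$e\big(\operatorname{Eff}_{\varepsilon c^0}(f,K),\operatorname{Eff}(f,K)\big)\to0\quad\text{as }\varepsilon\downarrow0.$$

We use two standard scalarizations (see e.g. [9]). Set
$$\Lambda=\{\lambda\in\mathbb R^l:\ \langle\lambda,v\rangle\ge0\ \ \forall v\in C,\ \ \langle\lambda,c\rangle=1\},\qquad \varphi(v)=\max_{\lambda\in\Lambda}\langle\lambda,v\rangle .$$
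The set $\Lambda$ is compact and convex, and each element of its relative interior $\operatorname{ri}\Lambda$ is positive on $C\setminus\{0\}$. We fix $\mu\in\operatorname{ri}\Lambda$. The function $\varphi$ is sublinear and satisfies
$$\varphi(v+tc)=\varphi(v)+t,\qquad\{\varphi\le0\}=-C,\qquad\{\varphi<0\}=-\operatorname{int}C.$$
Hence every minimizer of $\varphi(f(\cdot)-y)$, $y\in\mathbb R^l$, is weakly efficient.

The map $f$ is *$C$-convex* when $\langle\lambda,f\rangle$ is convex for all $\lambda\in\Lambda$. In that case $x$ is weakly efficient if and only if it minimizes $\langle\lambda,f\rangle$ for some $\lambda\in\Lambda$. If $\lambda\in\operatorname{ri}\Lambda$, the minimizers are efficient.

Results of the following kind are known (see [3, 4]). We prove the form we need.

**Proposition 1.** *Let $f$ be continuous and $C$-convex, and let $W=\operatorname{WEff}(f,K)$ be nonempty and bounded. For each $\delta>0$ there is $\kappa>0$ such that every $x\in K$ with $d(x,W)>\delta$ admits $x'\in W$ with*
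$$f(x')-f(x)\in-\kappa\|x'-x\|c-C. \tag{1}$$

*Proof:* The set $W$ is closed, hence compact. Let $Y$ be the set of $y$ for which the convex function $\varphi_y=\varphi(f(\cdot)-y)$ has a minimizer on $K$. It contains $f(W)$, and it is closed because all minimizers lie in $W$.

It is also open. Indeed, let $W\subseteq\{\|x\|<R\}$ and let $x'$ minimize $\varphi_y$. Then $\varphi_y(x')$ is smaller than the infimum of $\varphi_y$ on $K\cap\{\|x\|=R\}$. This inequality persists for nearby $y$, and by convexity it yields a global minimizer. So $Y=\mathbb R^l$.

It follows that
$$g(x)=-\min_K\varphi_{f(x)}=-\min_W\varphi_{f(x)}$$
is continuous, and positive outside $W$. Let $m>0$ be a lower bound for $g$ on the compact set $\{x\in K:d(x,W)=\delta\}$.

Given $x$ with $d(x,W)>\delta$, let $x'\in W$ minimize $\varphi_{f(x)}$. Choose $\theta\in(0,1)$ such that $w=x'+\theta(x-x')$ satisfies $d(w,W)=\delta$. Subadditivity and convexity give
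$$-g(x)\le-g(w)+\varphi_{f(x)}(w)\le-m-(1-\theta)g(x).$$
Thus $g(x)\ge m/\theta$. Since $\theta\|x-x'\|\le\delta+\operatorname{diam}W$, we obtain (1) with $\kappa=m/(\delta+\operatorname{diam}W)$. □

**Proposition 2.** *Let $f$ be continuous and $C$-convex, with $\operatorname{Eff}(f,K)$ nonempty and bounded. Then $VP(f,K)$ is Hausdorff well-posed if and only if*
$$\operatorname{WEff}(f,K)\subseteq\operatorname{cl}\operatorname{Eff}(f,K). \tag{2}$$

*Proof:* Necessity follows from the inclusion $\operatorname{WEff}(f,K)\subseteq\operatorname{Eff}_{\varepsilon c^0}(f,K)$, valid for $\varepsilon>0$. Conversely, under (2) Proposition 1 applies. As soon as $\kappa\delta c-\varepsilon c^0\in\operatorname{int}C$, relation (1) excludes from $\operatorname{Eff}_{\varepsilon c^0}(f,K)$ all points at distance greater than $\delta$ from $\operatorname{Eff}(f,K)$. □

For strictly $C$-convex objectives, efficient and weakly efficient points coincide. So for continuous $f$, Proposition 2 contains Theorem 3 of [13], and there it makes no difference whether the efficient set is assumed compact or bounded. Under $C$-convexity alone the efficient set need not be closed [1], and we must distinguish the two assumptions.

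## 3 Well-posedness at almost every tilt

In this section $f$ is continuous and $C$-convex. For $p\in\mathbb R^n$ and $x\in K$ put
$$f_p=f+\langle p,\cdot\rangle c,\qquad M_p(x)=\{x'\in K:\ f_p(x')\in f_p(x)-C\}.$$
The set $M_p(x)$ is closed and convex. We first bound its dimension, and then show that it contains many limits of efficient points.

We need a borderline case of Sard's theorem (compare [2, 10]), and include its short proof.

**Lemma 1.** *Let $k\le4$ and let $\Psi:\mathbb R^k\to\mathbb R^2$ have a Lipschitz derivative. Then $\Psi(\{\Psi'=0\})$ is null.*

*Proof:* Adding dummy variables, we may assume $k=4$. Let $Z$ be the part of $\{\Psi'=0\}$ in a closed unit cube. A cube of side $h$ that meets $Z$ has an image of diameter $O(h^2)$ and area $O(h^4)$. Hence null subsets of $Z$ have null images.

At almost every $z\in Z$ the Lipschitz map $\Psi'$ has derivative zero. Therefore, for fixed $\eta>0$, the increasing compact sets
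$$Z_j=\{z\in Z:\ \|\Psi(z')-\Psi(z)\|\le\eta\|z'-z\|^2\text{ whenever }\|z'-z\|\le1/j\}$$
cover almost all of $Z$. Subdivision into small cubes bounds the area of $\Psi(Z_j)$ by an absolute constant times $\eta^2$. The same bound follows for $\Psi(Z)$, and $\eta$ is arbitrary. □

**Lemma 2.** *Let $K$ be compact and $l\le6$. For almost every $p$, we have $\dim M_p(x)\le1$ for all $x\in\operatorname{WEff}(f_p,K)\setminus\operatorname{Eff}(f_p,K)$.*

*Proof:* We may assume $n,l\ge2$. Select two coordinates of $\mathbb R^n$, and write points as $(\xi,\zeta)$ and tilts as $p=(a,q)$, with $\xi,a\in\mathbb R^2$. Select also rational points $\xi_0$, $\xi_1=\xi_0+(\delta,0)$, $\xi_2=\xi_0+(0,\delta)$ in the projection of $K$, with $\delta>0$. There are countably many such selections. For $i=0,1,2$ define
$$W_i(\lambda,q)=\min\{\langle\lambda,f(\xi_i,\zeta)\rangle+\langle q,\zeta\rangle:\ (\xi_i,\zeta)\in K\},$$
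$$G_i(z,q)=\max_{\lambda\in\Lambda}\Big\{W_i(\lambda,q)-\langle\lambda,z\rangle-\tfrac12\|\lambda\|^2\Big\},\qquad z\in\mathbb R^l .$$
The function $W_i$ is concave and continuous. By strong concavity, the maximizer defining $G_i$ is unique, continuous in $(z,q)$ and $1$-Lipschitz in $z$, and it equals $-\nabla_zG_i$. Moreover $G_i(z+tc,q)=G_i(z,q)-t$. So the map
$$\Psi_q=\delta^{-1}\big(G_0(\cdot,q)-G_1(\cdot,q),\ G_0(\cdot,q)-G_2(\cdot,q)\big)$$
has a Lipschitz derivative and is invariant under translation along $c$.

Take linear coordinates on $\mathbb R^l$ whose last basis vector is $c$. Let $H$ be the union of the flats $\{z_j=m,\ z_l=0\}$, where $j<l$ and $m\in\mathbb Z$. These flats have dimension $l-2\le4$. The set
$$\{(\Psi_q(z),q):\ q\in\mathbb R^{n-2},\ z\in H,\ \Psi_q'(z)=0\} \tag{3}$$
is $\sigma$-compact, and it is null by Lemma 1 and Fubini's theorem.

Suppose now that $x$ is weakly efficient but not efficient for $f_p$, and that $\dim M_p(x)\ge2$. Some projection of $M_p(x)$ onto two coordinates has interior points. So we can make the selection with $\xi_0,\xi_1,\xi_2$ in that projection. We show that $p$ belongs to (3).

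Put $y=f_p(x)$, and let $x$ minimize $\langle\bar\lambda,f_p\rangle$, where $\bar\lambda\in\Lambda$. There is $\tilde x\in K$ with $\nu=y-f_p(\tilde x)\in C\setminus\{0\}$. Necessarily $\langle\bar\lambda,\nu\rangle=0$, so $\nu$ is not parallel to $c$. Testing $W_i$ at a point of $M_p(x)$ gives
$$W_i(\lambda,q)\le\langle\lambda,y+t\nu\rangle-\langle a,\xi_i\rangle\qquad(\lambda\in\Lambda,\ t\ge0).$$
Equality holds at $\bar\lambda$, because $\langle\bar\lambda,y\rangle=\min_K\langle\bar\lambda,f_p\rangle$.

Consequently, at $z=y+t\nu-\bar\lambda$ the maximizer defining $G_i$ is $\bar\lambda$ for all three indices, and
$$G_i(z,q)=\tfrac12\|\bar\lambda\|^2-\langle a,\xi_i\rangle .$$
Hence $\Psi_q=a$ and $\Psi_q'=0$ on the half-plane $\{y-\bar\lambda+t\nu+t'c:\ t\ge0,\ t'\in\mathbb R\}$. This half-plane meets $H$, which completes the proof. □

**Lemma 3.** *Let $K$ be compact and $l$ arbitrary. For almost every $p$, all $x\in\operatorname{WEff}(f_p,K)$ and all $a\in\mathbb Q^n$, the sets*
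$$M_p(x)\qquad\text{and}\qquad M_p(x)\cap\operatorname{cl}\operatorname{Eff}(f_p,K)$$
*have the same image under $\langle a,\cdot\rangle$.*

*Proof:* For $y\in\mathbb R^l$ and $\tau\in[0,1]$ consider the convex function
$$S_{p,y,\tau}=(1-\tau)\varphi(f_p(\cdot)-y)+\tau\langle\mu,f_p\rangle=S_{0,y,\tau}+\langle p,\cdot\rangle .$$
When $\tau>0$, its minimizers are efficient for $f_p$.

Fix $a\in\mathbb Q^n$, a rational $t$ interior to the interval $\langle a,K\rangle$, and an open box $O\subseteq\mathbb R^l\times(0,1)$ with rational vertices. Let $A$ be the set of $p$ such that, for some $(y,\tau)\in O$, the function $S_{p,y,\tau}$ has a minimizer $x'$ with $\langle a,x'\rangle=t$. The set $A$ is $\sigma$-compact. Define the convex function
$$g_{p,y,\tau}(t')=\min\{S_{p,y,\tau}(x'):\ x'\in K,\ \langle a,x'\rangle=t'\},\qquad t'\in\langle a,K\rangle .$$
Then
$$\{\theta\in\mathbb R:\ p-\theta a\in A\}=\bigcup_{(y,\tau)\in O}\partial g_{p,y,\tau}(t). \tag{4}$$

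The function $g_{p,y,\tau}$ depends continuously on $(y,\tau)$ in the uniform norm. So $\partial g_{p,y,\tau}(t)$ is a nonempty compact interval, upper semicontinuous in $(y,\tau)$. As $O$ is connected, (4) is an interval. The Borel set
$$N=\bigcap_{j\ge1}\big(A+[-1/j,1/j]\,a\big)\setminus A$$
therefore meets each line parallel to $a$ in at most two points, and is null. Let $p$ lie outside all these countably many sets.

Let $x$ be weakly efficient for $f_p$, and put $y=f_p(x)$. Then $M=M_p(x)$ is the set of minimizers of $S_{p,y,0}$. A minimizer of $\langle\mu,f_p\rangle$ on $M$ is efficient, which settles the case where $\langle a,M\rangle$ is a single point.

Otherwise let $t$ be a rational interior point of $\langle a,M\rangle$. The function $g_{p,y,0}$ is constant near $t$, so $\partial g_{p,y,\tau}(t)$ shrinks to $\{0\}$ as $\tau\downarrow0$. Take $O=O'\times(0,1/j)$ with $y\in O'$. Then $0$ is in the closure of (4), and $p\notin N$ forces $p\in A$.

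Shrinking $O$, we find $(y_j,\tau_j)\to(y,0)$ and efficient minimizers $x^j$ of $S_{p,y_j,\tau_j}$ with $\langle a,x^j\rangle=t$. Their cluster points lie in $M$. Thus the image of the compact set $M\cap\operatorname{cl}\operatorname{Eff}(f_p,K)$ is dense in $\langle a,M\rangle$, hence equal to it. □

**Theorem 1.** *Let $f$ be continuous and $C$-convex on the closed convex set $K$. For all $p$ outside a null set, $VP(f_p,K)$ is Hausdorff well-posed whenever $\operatorname{Eff}(f_p,K)$ is nonempty and bounded and one of the following holds:*

*i) $l\le6$;*

*ii) $\operatorname{Eff}(f_p,K)$ is closed;*

*iii) $f$ is affine.*

*In particular, if $K$ is compact and $l\le6$, then $VP(f_p,K)$ is Hausdorff well-posed for almost every $p$.*

*Proof:* By Proposition 2 it suffices to verify (2) for $f_p$. Put $K_j=K\cap\{\|x\|\le j\}$. By $C$-convexity, a point of norm less than $j$ is (weakly) efficient on $K$ if and only if it is so on $K_j$. Discard the exceptional sets of Lemma 3, and in case i) those of Lemma 2, for all nonempty $K_j$. Let $x\in\operatorname{WEff}(f_p,K)$.

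i) Suppose $x$ is not efficient, and work on $K_j$ with $j>\|x\|$. By Lemma 2, $M_p(x)$ is a segment. Apply Lemma 3 with a rational $a$ such that $\langle a,\cdot\rangle$ is injective on this segment. It shows that $x$ is a limit of efficient points.

ii) The set $M_p(x)$ is bounded. Otherwise it would contain a ray, and all the functions $\langle\lambda,f_p\rangle$, $\lambda\in\Lambda$, would be nonincreasing along every ray in $K$ with that direction [15, Section 8]. Such a ray starting at an efficient point would consist of efficient points, which is impossible.

Apply Lemma 3 on $K_j$, where $M_p(x)\subseteq\{\|x'\|<j\}$. Comparing support functions, we see that $M_p(x)$ is the convex hull of its efficient points. Write $x=\sum\theta_ix^i$ as a convex combination of such points, with $\theta_i>0$. Then
$$f_p(x)-f_p(x^i)\in C,\qquad \sum\theta_i\langle\mu,f_p(x)-f_p(x^i)\rangle\le0 .$$
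Hence $f_p(x)=f_p(x^i)$, and $x$ is efficient.

iii) Let $A$ be the linear part of $f$, and let $U$ be a closed ball with rational centre and radius. Let $S$ be the closed set of $v$ such that $\langle v,\cdot\rangle$ attains its minimum over $K$ at a point of $U$. If $U$ meets $\operatorname{WEff}(f_p,K)$ but not $\operatorname{Eff}(f_p,K)$, then $p$ belongs to the Borel set
$$N=(S-A^T\Lambda)\setminus(S-A^T\operatorname{ri}\Lambda).$$
It suffices to show that $N$ is null.

Let $V$ be the span of $A^T(\Lambda-\Lambda)$. If $V=\{0\}$, then $N$ is empty. Otherwise let $p=v-A^T\lambda\in N$, with $v\in S$ and $\lambda\in\Lambda$. The sets $p+\theta A^T(\lambda-\operatorname{ri}\Lambda)$, $0<\theta\le1$, miss $N$ and are open in $p+V$. So $p$ is not a density point of $N\cap(p+V)$. The theorems of Lebesgue and Fubini show that $N$ is null. □

## 4 A problem with seven criteria whose small tilts are all ill-posed

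We first describe a family of nested balls, used here and in Section 5. Suppose that an alphabet has $N=N(m)$ letters, where $N=o(m^{k/2})$, and put $\rho=(2/m)^{1/2}$. Fix $m$ so large that the ball $\{\|u\|<1/2\}$ of $\mathbb R^k$ contains disjoint closed balls of radius $2\rho$, with centres $o_d$ indexed by the letters $d$.

For a word $w=d_1\dots d_j$ of length $|w|=j\ge1$ set
$$o_w=\sum_{i\le j}\rho^{i-1}o_{d_i},\qquad u_w=\rho^{-j}(u-o_w),\qquad Q_w=\{u:\|u_w\|\le1\}.$$
The balls $\{\|u_w\|\le2\}$ of words of equal length are disjoint, and
$$\{\|u_{wd}\|\le2\}\subseteq\{\|u_w\|<1/2\}.$$
Infinite words correspond to the points of the Cantor set $Z=\bigcap_j\bigcup_{|w|=j}Q_w$.

We fix a smooth function $\chi:\mathbb R^k\to[0,1]$ equal to $1$ for $\|u\|\le1$ and to $0$ for $\|u\|\ge2$. Constants in $O(\cdot)$ may depend on $m$.

**Lemma 4.** *There is a $C^1$ map $\pi=(\pi_1,\pi_2):\mathbb R^5\times[0,\infty)\to\mathbb R^2$, of variables $(u,\tau)$, with bounded derivative and $\partial_\tau\pi_2=-1$, such that:*

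*i) each component becomes convex on adding a suitable multiple of $\|u\|^2$;*

*ii) for every $b\in[-\frac12,\frac12]^2$ there is $z$ with $\|z\|\le21$ and $\pi(z,0)=b$, for which*
$$\pi(u,\tau)=b,\ \ \|u-z\|\le1\quad\Longrightarrow\quad\tau=0,\ \ \partial_u\pi(u,0)=0 .$$

*Proof:* Take $k=5$. The letters are the $m(8m+1)$ pairs of integers $(\alpha,\gamma)$ with $m-1\le\alpha\le2m-2$ and $0\le\gamma\le8m$. For $w=(\alpha_1,\gamma_1)\dots(\alpha_j,\gamma_j)$ write $\alpha_w=\alpha_j$, $\gamma_w=\gamma_j$ and $t_w=\sum_{i\le j}\alpha_im^{-i}$. Define
$$\beta(u)=\sum_w\alpha_wm^{-|w|}\chi(u_w),\qquad X(u,\tau)=\sum_{w:\,u\in Q_w}\gamma_w\Big(\frac m2\Big)^{|w|}\big(\beta(u)-\tau-t_w\big)_+^2 .$$

*Regularity.* The words of length $j$ contribute $O(m^{-j}\rho^{-2j})=O(2^{-j})$ to the $C^2$ norm of $\beta$. So $\beta$ is a compactly supported $C^2$ function. Each summand is locally constant near every point of $Z$, whence $\nabla\beta=0$ on $Z$. For $|w|=j$ we have
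$$0\le\beta-t_w\le2m^{-j}\ \text{ on }Q_w,\qquad\beta-t_w\ge m^{-j}\ \text{ on }Z\cap Q_w, \tag{5}$$
and $\beta=t_w$ where $1/2\le\|u_w\|\le1$.

Thus the term of $X$ indexed by $w$ vanishes near the boundary of $Q_w$, for all $\tau\ge0$. The sum $X_j$ of the terms with $|w|=j$ is therefore $C^1$, and its $C^1$ norm is $O(2^{-j})$ by (5). So $X$ is $C^1$ with bounded derivative, and $\nabla_uX=0$ on $Z\times\{0\}$.

Choose $L_0>0$ such that $\beta+L_0\|u\|^2$ is convex. For $v\le2m^{-j}$ we have
$$v_+^2=\max_{0\le\theta\le2m^{-j}}(2\theta v-\theta^2).$$
It follows that $X_j+32mL_02^{-j}\|u\|^2$ is locally a maximum of convex functions, hence convex. Summing over $j$, we find that $X+32mL_0\|u\|^2$ is convex.

*The image of $Z\times\{0\}$.* Put $\pi^0(u,\tau)=(X(u,\tau),\beta(u)-\tau)$. Every $t\in[1,2]$ has an expansion $\sum\alpha_jm^{-j}$ with admissible digits. Fix these digits. At the corresponding points of $Z\times\{0\}$ we have $\beta=t$ and $X=\sum\gamma_jb_j$, where $b_j$ does not depend on the digits $\gamma_i$. By (5),
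$$(2m)^{-j}\le b_j\le4(2m)^{-j}.$$
A remainder at most $4(2m)^{-(j-1)}$ is at most $8mb_j$. So the greedy choice of $\gamma_j$ is admissible and leaves a remainder at most $4(2m)^{-j}$. Hence
$$\pi^0(Z\times\{0\})\supseteq[0,4]\times[1,2]. \tag{6}$$

*The image of the remaining points.* For a finite word $w$, possibly empty, let
$$g_w(t)=\sum_v\gamma_v(m/2)^{|v|}(t-t_v)_+^2,$$
where $v$ runs over the nonempty prefixes of $w$, including $w$ itself. Let $\Gamma$ be the union of the curves $\{(g_w(t),t):t\in\mathbb R\}$.

If $u\notin Z$, the words with $u\in Q_w$ are the prefixes of one finite word. If $u\in Z$ and $\tau>0$, the terms of $X$ with $2m^{-|w|}\le\tau$ vanish. Therefore
$$(u,\tau)\notin Z\times\{0\}\quad\Longrightarrow\quad\pi^0(u,\tau)\in\Gamma. \tag{7}$$

*Three copies.* Put $a_0=0$. Choose $(a_1,a_2)\in(0,1)^2$ outside the countably many $C^1$ curves $(g_w-g_{w'},\,g_w-g_{w''})(\mathbb R)$. Then the three sets $\Gamma+(a_i,0)$ have no common point. With $u^i=(10i,0,0,0,0)$, define
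$$\pi_1(u,\tau)=\sum_{i=0}^2\Big[X(u-u^i,\tau)+a_i\chi\Big(\frac{u-u^i}3\Big)\Big]-2,\qquad \pi_2(u,\tau)=\sum_{i=0}^2\beta(u-u^i)-\tau-\frac32 .$$
The regularity assertions and i) follow from the above. For $\|u-u^i\|\le3$ we have
$$\pi(u,\tau)=\pi^0(u-u^i,\tau)-(2-a_i,\tfrac32).$$
Given $b$, choose $i$ with $b+(2-a_i,\frac32)\notin\Gamma$. By (6) there is $z\in u^i+Z$ with $\pi(z,0)=b$. By (7), each solution of $\pi(u,\tau)=b$ with $\|u-z\|\le1$ lies in $(u^i+Z)\times\{0\}$. This proves ii). □

**Theorem 2.** *Let $l\ge7$, $C=\mathbb R^l_+$ and $c=(1,\dots,1)$. There are a compact convex set $K\subseteq\mathbb R^8$ and a continuous $C$-convex map $f:K\to\mathbb R^l$, with all components but one linear, such that*
$$e\big(\operatorname{Eff}_{\varepsilon c^0}(f_p,K),\operatorname{Eff}(f_p,K)\big)\ge\tfrac12$$
*for all $\|p\|\le\frac14$, $\varepsilon>0$ and $c^0\in\operatorname{int}C$. In particular, none of these problems $VP(f_p,K)$ is Hausdorff well-posed.*

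*Proof:* For $x\in[0,1]^2$ put
$$h_x(u,\tau)=L\|u\|^2+\langle x,\pi(u,\tau)\rangle .$$
Here $L\ge1$ is so large that every $h_x$ is convex and $\|\nabla_u\langle x,\pi\rangle\|\le L$.

Since $l-1\ge6$, there are $v_1,\dots,v_{l-1}\in\mathbb R^5$ whose convex hull contains the ball $\{\|u\|\le30\}$. Let $U=\{u:\|u\|\le2\max_i\|v_i\|\}$.

*The problem.* For $\omega=(s,r,x)\in\mathbb R^5\times\mathbb R\times[0,1]^2$ set
$$A(u,\tau;\omega)=r+\langle u,s\rangle+h_x(u,\tau),$$
which is affine in $\omega$. For $(u,\tau,x)\in U\times[0,2]\times[0,1]^2$ define the point $\omega(u,\tau,x)=(s,r,x)$ and the number $\sigma$ by
$$s=-\nabla_uh_x(u,\tau),\qquad\sigma=-\partial_\tau h_x(u,\tau),\qquad r=-h_x(u,\tau)-\langle u,s\rangle-\tau\sigma .$$
Let $R$ bound the norms of all these points, and define
$$K=\{\omega:\ \|\omega\|\le R,\ \ A(u,0;\omega)\ge0\ \ \forall u\in U\},\qquad \Phi(\omega)=\sup_{u\in U,\ \tau>0}\frac{-A(u,\tau;\omega)}\tau ,$$
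$$f_i(\omega)=r+\langle v_i,s\rangle\quad(i<l),\qquad f_l(\omega)=r+\Phi(\omega).$$
The set $K$ is compact and convex. On $K$, the function $\Phi$ is convex and lower semicontinuous. It is bounded above because $\partial_\tau h_x$ is bounded, and below by $-A(0,1;\omega)$. By definition,
$$A(u,\tau;\omega)+\tau\Phi(\omega)\ge0\qquad(\omega\in K,\ u\in U,\ \tau\ge0). \tag{8}$$
Letting $\tau\downarrow0$ in the definition of $\Phi$ also gives, for $u\in U$,
$$A(u,0;\omega)=0\quad\Longrightarrow\quad\Phi(\omega)\ge-\partial_\tau h_x(u,0). \tag{9}$$

At $\omega=\omega(u,\tau,x)$, the gradient inequality for $h_x$ reads $A(u',\tau';\omega)+\tau'\sigma\ge0$ for all $u'$ and all $\tau'\ge0$, with equality at $(u,\tau)$. Hence this point lies in $K$, satisfies $\Phi\le\sigma$, and gives equality in (8) at $(u,\tau)$. Together with (9), this yields
$$\Phi(\omega(u,0,x))=-\langle x,\partial_\tau\pi(u,0)\rangle . \tag{10}$$

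*Continuity of $\Phi$.* Let $\omega_j\to\omega$ in $K$, and let $(u_j,\tau_j)$ attain the supremum defining $\Phi(\omega_j)$ up to $1/j$. Arguing along subsequences, we may assume that $u_j\to u$ and that either $\inf\tau_j>0$ or $\tau_j\to0$.

In the first case the affine functions $A(u_j,\tau_j;\cdot)/\tau_j$ have a common Lipschitz constant, so $\limsup\Phi(\omega_j)\le\Phi(\omega)$. In the second case
$$\Phi(\omega_j)=-A(u_j,0;\omega_j)/\tau_j-\partial_\tau h_x(u,0)+o(1).$$
Since $\Phi$ is bounded, $A(u,0;\omega)=0$. Since $A(u_j,0;\omega_j)\ge0$, relation (9) again gives $\limsup\Phi(\omega_j)\le\Phi(\omega)$. So $\Phi$ is continuous.

*Weighted sums.* Let $p=(p_s,p_r,p_x)$ satisfy $\|p\|\le1/4$. Put $\vartheta=1+p_r\in[\frac34,\frac54]$ and $b=p_x/\vartheta\in[-\frac12,\frac12]^2$. To $\lambda$ in the simplex $\Lambda$ associate
$$u=\frac1\vartheta\Big(p_s+\sum_{i<l}\lambda_iv_i\Big)\in\operatorname{int}U,\qquad\tau=\frac{\lambda_l}\vartheta\in[0,2].$$
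Then
$$\vartheta^{-1}\langle\lambda,f_p(\omega)\rangle=\big[A(u,\tau;\omega)+\tau\Phi(\omega)\big]+\langle b-\pi(u,\tau),x\rangle-L\|u\|^2 .$$
The bracket is nonnegative, and for each $x$ it vanishes at $\omega(u,\tau,x)$. So $\omega$ is a minimizer exactly when the bracket vanishes and $x$ minimizes $\langle b-\pi(u,\tau),\cdot\rangle$ on the square. When the bracket vanishes, (8) and $u\in\operatorname{int}U$ give $s=-\nabla_uh_x(u,\tau)$. If also $\tau=0$, then $\omega=\omega(u,0,x)$.

*A weakly efficient point far from the efficient set.* Take $z$ as in Lemma 4 ii). Since $\|\vartheta z-p_s\|\le30$, some $\lambda$ is associated with $(z,0)$. Hence $\omega^0=\omega(z,0,(\frac12,\frac12))$ is weakly efficient. Its $s$-component is $-2Lz$.

Let $\omega=(s,r,x)$ be any weakly efficient point with $\|\omega-\omega^0\|<1/2$. Let $(u,\tau)$ be associated with a weighted sum that $\omega$ minimizes. As $x$ is interior to the square, $\pi(u,\tau)=b$. Comparing $s$-components gives $2L\|u-z\|\le L+\frac12$, so $\|u-z\|\le1$. By Lemma 4, $\tau=0$ and $\partial_u\pi(u,0)=0$. Thus $\omega$ belongs to the family
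$$\omega(u,0,x')=\big(-2Lu,\ L\|u\|^2-\langle b,x'\rangle,\ x'\big),\qquad x'\in[0,1]^2 .$$
On this family the first $l-1$ components of $f_p$ are constant. By (10) and $\partial_\tau\pi_2=-1$, the last one increases strictly with $x_2'$. So $\omega$ is not efficient.

We have shown that $d(\omega^0,\operatorname{Eff}(f_p,K))\ge1/2$. Since $\omega^0\in\operatorname{Eff}_{\varepsilon c^0}(f_p,K)$ for every $\varepsilon>0$, the theorem follows. □

**Remark 1.** Multiplying $f$ by a constant replaces $1/4$ by any prescribed radius. Rescaling the components separately gives examples for every $c\in\operatorname{int}\mathbb R^l_+$. By Theorem 1 iii), at least one nonlinear criterion is necessary.

## 5 Tilted vector variational inequalities

Let $f$ be differentiable on an open set containing $K$. The problem $VVI(f',K)$ asks for $x\in K$ such that $f'(x)(y-x)\notin-\operatorname{int}C$ for all $y\in K$. Its approximate solutions form the sets
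$$T_\varepsilon(f,c^0)=\{x\in K:\ f'(x)(y-x)\notin-\sqrt\varepsilon\,\|y-x\|c^0-\operatorname{int}C\ \ \forall y\in K\},$$
each of which contains $\operatorname{WEff}(f,K)$.

**Definition 2** ([13]). *Let $\operatorname{Eff}(f,K)\neq\emptyset$. We call $VVI(f',K)$* Hausdorff well-posed *if $e(T_\varepsilon(f,c^0),\operatorname{Eff}(f,K))\to0$ as $\varepsilon\downarrow0$, for each $c^0\in\operatorname{int}C$.*

**Remark 2.** A point $x$ lies in $T_\varepsilon(f,c)$ exactly when it minimizes $y\mapsto\varphi(f'(x)(y-x))+\sqrt\varepsilon\|y-x\|$ on $K$. By the sum rule for subdifferentials, this means that $x$ solves $VVI(f_p',K)$ for some $\|p\|\le\sqrt\varepsilon$.

**Theorem 3.** *Let $f$ be differentiable on an open set containing $K$ and $C$-convex on $K$. Then Theorem 1 holds with $VVI(f_p',K)$ in place of $VP(f_p,K)$.*

*Proof:* The proof of Theorem 1 established (2) for $f_p$, so Proposition 1 applies to $f_p$. By convexity,
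$$f_p'(x)(x'-x)\in f_p(x')-f_p(x)-C.$$
As soon as $\kappa c-\sqrt\varepsilon c^0\in\operatorname{int}C$, relation (1) excludes from $T_\varepsilon(f_p,c^0)$ all points at distance greater than $\delta$ from $\operatorname{Eff}(f_p,K)$. □

A bound on $l$ is necessary here too. To prove this we need a Nikodym set with a parametrization of controlled regularity. The construction adapts the known device of slowly varying coefficients in a digit expansion (compare [16]). Let $\Omega=\{0,1\}^{\mathbb N}$.

**Lemma 5.** *There are maps $P,E:\Omega^2\to\mathbb R^2$, with $E$ nowhere zero, such that:*

*i) $P$ and $E$ vary by $O((i+1)2^{-i})$ when the first $i$ digits of both arguments are fixed;*

*ii) $P(\Omega^2)$ has positive measure;*

*iii) $\{P(\xi,\eta)+\tau E(\xi,\eta):\ \xi,\eta\in\Omega,\ \tau>0\}$ is null.*

*Proof:* Divide the positive integers into consecutive blocks, the $j$-th of length $2j4^j$. Put $\sigma_0=0$. Along block $j$, let $\sigma_i$ rise to $j$ and return to $0$ in steps of $4^{-j}$.

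For $\xi,\eta\in\Omega$ let $y=\sum_i\eta_i2^{-i}$ and $y_j=\sum_{i\le j+4}\eta_i2^{-i}$. Put $a_0(t)=1$, and for $i$ in block $j$ put $a_i(t)=1-\sigma_i(t-y_j)$. Since $\sigma$ vanishes just before each block,
$$|a_i(t)-a_{i-1}(t)|=4^{-j}|t-y_j|\qquad(i\text{ in block }j). \tag{11}$$
Define the affine function $\ell(t)=\sum_{i\ge1}\xi_i2^{-i}a_i(t)$, and set $P=(\ell(y),y)$ and $E=(\ell',1)$.

If the first $i$ digits of $\eta$ are fixed, then $y$ and all the $y_j$ vary by at most $2^{-i}$. Together with $\sigma_h\le h$ for all $h$, this gives i).

ii) Fix $\eta$ and write $a_i=a_i(y)$. By (11), the total variation of $(a_i)$ is at most $\sum_j2j\,2^{-j-4}=1/4$. In particular $a_i\ge3/4$. Let $r_i=\sum_{h>i}2^{-h}a_h$.

The set of sums $\sum\xi_i2^{-i}a_i$ is obtained from $[0,r_0]$ as follows. At step $i$, each of $2^{i-1}$ intervals of length $r_{i-1}$ is replaced by its two end intervals of length $r_i$. The total length removed is at most
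$$\sum_{i\ge1}2^{i-1}|2^{-i}a_i-r_i|\le\frac12\sum_{h\ge1}2^{-h}\sum_{i\ge1}|a_i-a_{i+h}|\le\frac18\sum_{h\ge1}h2^{-h}=\frac14 .$$
Since $r_0\ge3/4$, the section of the compact set $P(\Omega^2)$ at each height $y\in[0,1]$ has length at least $1/2$.

iii) The set in question is $\sigma$-compact. Its section at height $t$ is the increasing union of the sets
$$D_j=\{\ell(t):\ \xi,\eta\in\Omega,\ t-y\ge1/j\}.$$
Put $T=|t|+1$, and fix the first $j+4$ digits of an $\eta$ with $t-y\ge1/j$. They determine $a_i(t)$ in the first $j$ blocks.

In block $j$, the numbers $a_i(t)$ descend from $1$ to a nonpositive value by steps of at most $4^{-j}T$. So $|a_i(t)|\le4^{-j}T$ for some $i$ in that block. By (11), $|a_{i+h}(t)|\le(h+1)4^{-j}T$ for all $h\ge0$.

The terms of $\ell(t)$ from index $i$ on therefore have a sum of modulus at most $2^{2-i}4^{-j}T$. The sum of the earlier terms takes at most $2^{i-1}$ values. Adding over the $2^{j+4}$ choices of digits, we find that $D_j$ has length at most $2^{6-j}T$. As the sets $D_j$ increase, they are all null. □

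**Theorem 4.** *Let $l\ge9$, $C=\mathbb R^l_+$ and $c=(1,\dots,1)$. Let $K\subseteq\mathbb R^7\times\mathbb R^3$ be the product of the closed unit balls. There is a map $f$, $C$-convex and of class $C^2$ on an open convex neighbourhood of $K$, such that*
$$e\big(\operatorname{WEff}(f_p,K),\operatorname{Eff}(f_p,K)\big)\ge1$$
*for all $p$ in a set of positive measure. For these $p$, neither $VP(f_p,K)$ nor $VVI(f_p',K)$ is Hausdorff well-posed.*

*Proof:* Use the nested balls of Section 4 with $k=7$, with $m$ a power of $2$, and with $N=m^3$. A letter is a triple of binary strings of length $\log_2m$, so $Z$ is identified with $\Omega^3$. For $z=(\xi,\eta,\zeta)$ define
$$P(z)=\Big(P(\xi,\eta),\sum_i\zeta_i2^{-i}\Big),\qquad E(z)=(E(\xi,\eta),0).$$
By Lemma 5, $P(Z)\subseteq\mathbb R^3$ has positive measure, while
$$\Sigma=\{P(z)+\tau E(z):\ z\in Z,\ \tau>0\}$$
is null.

For a finite word $w$, possibly empty, let $P_w$ and $E_w$ be the values at $w$ followed by zeros. Let $w^-$ denote $w$ without its last letter. By Lemma 5 i), for a suitable $D>0$ and $\delta_j=Djm^{-j}$,
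$$\|P_w-P_{w^-}\|\le\delta_{|w|}/2,\qquad\|E_w-E_{w^-}\|\le\delta_{|w|}/2 .$$

Take a smooth convex function $\psi$ with $\psi(t)=0$ for $t\le-1$ and $\psi(t)=t$ for $t\ge1$. For $u\in\mathbb R^7$ and $\|x\|<2$, define, summing over nonempty words,
$$F(u,x)=L\|u\|^2+\langle P_\emptyset,x\rangle+\sum_w\delta_{|w|}\,\psi\Big(4\chi(u_w)-2+\frac{\langle P_w-P_{w^-},x\rangle}{\delta_{|w|}}\Big),$$
$$G(u,x)=L\|u\|^2+\langle E_\emptyset,x\rangle+\sum_w\delta_{|w|}\,\psi\Big(4\chi(2u_w)-2+\frac{\langle E_w-E_{w^-},x\rangle}{\delta_{|w|}}\Big).$$
In each series the terms with $|w|=j$ have disjoint supports and $C^2$ norm $O(\delta_j\rho^{-2j})=O(j2^{-j})$. So $F$ and $G$ are $C^2$. The Hessian of such a term is the sum of a positive semidefinite matrix, coming from $\psi''$, and a matrix of size $O(j2^{-j})$ that involves only the variables $u$. Hence $F$ and $G$ are convex for large $L$.

For $z\in Z$, the functions $F(z,\cdot)$ and $G(z,\cdot)$ are affine, with gradients $P(z)$ and $E(z)$. Moreover $\nabla_uF(z,x)=2Lz$.

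For $u\notin Z$, let $w$ be the longest word with $\|u_w\|\le2$. Writing $[\cdot,\cdot]$ for segments, we have
$$\nabla_xF\in[P_{w^-},P_w],\quad\nabla_xG=E_{w^-}\qquad\text{if }\|u_w\|\ge1,$$
$$\nabla_xF=P_w,\quad\nabla_xG\in[E_{w^-},E_w]\qquad\text{if }\|u_w\|\le1 .$$
If there is no such word, the gradients are $P_\emptyset$ and $E_\emptyset$. Thus there is a countable union $\Pi$ of planes in $\mathbb R^3$ such that
$$\nabla_xF(u,x)+\tau\nabla_xG(u,x)\in\Pi\qquad(u\notin Z,\ \|x\|<2,\ \tau\in\mathbb R). \tag{12}$$

Since $l-1\ge8$, we can choose $v_1,\dots,v_{l-1}\in\mathbb R^7$ whose convex hull contains the ball $\{\|u\|\le2L+1\}$. Put
$$f_i=F+\langle v_i,u\rangle\quad(i<l),\qquad f_l=F+G .$$
Consider the tilts $p=(q,-b)$ with $\|q\|\le1$ and $b\in P(Z)\setminus(\Sigma\cup\Pi)$. They form a set of positive measure.

Given such a tilt, let $b=P(z)$. Choose $\lambda\in\Lambda$ with $\lambda_l=0$ and $\sum_{i<l}\lambda_iv_i=-2Lz-q$. The gradient of $\langle\lambda,f_p\rangle$ vanishes at $(z,0)$, so this point is weakly efficient.

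Now let $(u,x)$ be any weakly efficient point with $\|x\|<1$. For some $\lambda\in\Lambda$,
$$\nabla_xF(u,x)+\lambda_l\nabla_xG(u,x)=b .$$
By (12), $u\in Z$. Since $b\notin\Sigma$, we get $\lambda_l=0$ and $P(u)=b$. The first $l-1$ components of $f_p(u,\cdot)$ are then constant, and the last is affine with gradient $E(u)\ne0$. So $(u,x)$ is not efficient.

All efficient points therefore have $\|x\|=1$, and lie at distance at least $1$ from $(z,0)$. □

**Remark 3.** For continuous $C$-convex objectives on compact convex sets, Theorems 1 and 2 show that six is the largest number of criteria for which almost every tilt is always well-posed. For differentiable objectives, Theorems 3 and 4 show that the corresponding number is six, seven or eight. We do not know which.
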